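# One Random Learning Rate, No Minimum Radius: Optimal Convergence of Position-Aware Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Position-Aware Preconditioning (PA) updates each RoPE-aligned parameter cell by rescaling and rotating it. Its convergence theorem assumes that every cell keeps norm at least $r_{\min}$ throughout training, and the permitted learning rate vanishes with $r_{\min}$. We remove this assumption by drawing the shared learning rate uniformly at random at each step. For every $L$-smooth objective with initial gap $\Delta$, and every initialization with nonzero cells, the same scale–rotation formula reaches expected squared gradient norm $\mathcal O(L\Delta/(p_{\min}T))$ in $T$ steps, where $p_{\min}$ is the smallest turn multiplier. The implied constant is absolute, and the dependence on $L$, $\Delta$ and $T$ is optimal. With momentum, PA also attains the optimal stochastic rate under bounded variance alone. Randomization is essential: for every learning-rate sequence fixed in advance, some smooth objective keeps the squared gradient norm at least $L\Delta/16$ for the whole run.

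## 1 Introduction

Rotary positional embeddings (RoPE) act on two-dimensional pairs of query and key coordinates (Su et al., 2021). The weights feeding a pair split into two-dimensional *cells*, each with a length and a direction. Zhao et al. (2026) exploit this structure in Position-Aware Preconditioning (PA). Their method converts a proposed increment into a change of length and a rotation, and damps the rotation by a frequency-dependent multiplier.

This conversion is singular at the origin. The rotation angle is inversely proportional to the length of the cell, so a short cell can rotate past the descent direction and increase the loss. Theorem 4.2 of Zhao et al. (2026) excludes this by assuming that every visited cell has norm at least $r_{\min}$. For an $L$-smooth objective with initial gap $\Delta$, their largest permitted learning rate (their Eq. (D.5), at a fixed proof margin) gives

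$$
\min_{t<T}\|\nabla f(W_t)\|^2=\mathcal O\!\left(\frac{L\Delta}{p_{\min}T}+\frac{\Delta\sqrt{L\Delta}}{r_{\min}\,p_{\min}T}\right). \tag{1}
$$

The quantity $r_{\min}$ is a minimum over all cells and all future iterations. It is needed to choose the learning rate, yet it depends on the trajectory which that learning rate produces.

Replacing the rotation by ordinary addition would remove the difficulty, but it would also change the method into classical variable-metric descent. We ask whether the scale–rotation update itself admits a guarantee with no radius condition. The usual stepwise descent argument is unavailable, since any positive learning rate is too large for a sufficiently short cell. We must therefore allow harmful steps and show that later steps pay for them.

**Contribution.** We give a radius-free guarantee, extend it to noisy gradients, and prove matching limitations.

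First, we show that PA with learning rates drawn uniformly from $[0,h]$ satisfies

$$
\mathbb E\min_{t<T}\|\nabla f(W_t)\|^2\le \frac{30\Delta}{h\,p_{\min}T}\qquad\text{whenever } h\le c_*/L,
$$

where $c_*$ is an absolute constant (Theorem 2.1). This removes both the trajectory assumption and the second term of Eq. (1). One random scalar per step serves all cells, whatever their number and dimension.

Second, we show that PA with momentum attains the rate $\mathcal O\big((L\Delta/T+\sigma\sqrt{L\Delta/T})/p_{\min}\big)$ under gradient noise of variance $\sigma^2$ (Theorem 2.3). The stochastic results of Zhao et al. (2026, Theorems D.2 and D.3) require a radius bound, a uniform gradient bound, and an almost-sure bound on every relative scale change. We need none of the three.

Finally, we show that no predetermined learning-rate sequence has a vanishing radius-free guarantee (Theorem 4.1). We also show that our dependence on $p_{\min}$ is tight, and that the factor $1/r_{\min}$ in Eq. (1) is a real cost of constant learning rates (Proposition 4.2).

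### 1.1 Related Work

**Magnitude–direction optimizers.** The closest result is Theorem 4.2 of Zhao et al. (2026). Its proof establishes smoothness along the update path, as in retraction-based optimization (Boumal et al., 2019), and the smoothness constant diverges at the origin. Separating length from direction goes back at least to weight normalization (Salimans & Kingma, 2016). RODE combines a radial step with a spherical step and is analyzed with its radial floor inactive and its rotation angles bounded (Xu et al., 2026). Hübler et al. (2026) prove a stochastic rate for a directional update on a product of unit spheres. For scale-invariant losses, Li et al. (2022) use the fact that one gradient step enlarges a very small norm. Our argument also relies on escape from small norms, but for PA the escape can fail deterministically.

**Random steps and momentum.** Random step sizes have been used for nonsmooth nonconvex optimization (Zhang & Cutkosky, 2024) and for acceleration (Altschuler & Parrilo, 2024). Here they overcome a singularity of the update map. Three ingredients of our analysis are borrowed. The momentum-error recursion is standard (Cutkosky & Mehta, 2020; Gao et al., 2024). Proving that a random process reaches a set by following a deterministic control path is a classical Markov-chain technique (Meyn & Tweedie, 2009, Ch. 7). Bounds in terms of squared gradient variation come from online learning (Chiang et al., 2012).

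## 2 Convergence Without a Minimum Radius

We first write the PA update in a form valid in every dimension, and then state the guarantees.

### 2.1 The Finite Update

The parameter vector $W$ consists of finitely many cells, each of dimension at least two, and a possibly empty remaining block. Each cell has a fixed multiplier $p\in[p_{\min},1]$, where $p_{\min}>0$. Vector norms are Euclidean and matrix norms are operator norms.

Consider a nonzero cell $w=ru$ with $r=\|w\|$, a proposed direction $v$, and a learning rate $\eta\ge0$. Put

$$
a=\langle v,u\rangle,\qquad b=\|v-au\|,\qquad \phi=\eta pb/r .
$$

The PA step is

$$
w^+=(r+\eta a)\,u^+,\qquad u^+=\exp\!\Big(\frac{\eta p}{r}\,(vu^\top-uv^\top)\Big)u . \tag{2}
$$

Thus $u$ is rotated toward $v$ through the angle $\phi$, and

$$
a^+:=\langle v,u^+\rangle=a\cos\phi+b\sin\phi . \tag{3}
$$

The remaining block is updated by adding $\eta v$.

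In dimension two, Eq. (2) is Eq. (16) of Zhao et al. (2026) with base increment $\eta v$. Their ideal algorithm assumes $\eta a/r>-1$. We apply the formula for every value of $\eta a/r$, as their numerical update (their Eq. (C.4)) does, so a cell may pass through the origin. Any radius-free theorem must allow this. For $f(w)=\frac12\|w+(1,0)\|^2$ and $w_0=(1,0)$, steps with $\eta a/r>-1$ remain on the positive horizontal axis, where the gradient norm exceeds one.

Let $P_t$ act as $uu^\top+p(I-uu^\top)$ on each cell of $W_t$ and as the identity on the remaining block. Writing $\|z\|_{P_t}^2=z^\top P_tz$, we have

$$
p_{\min}\|z\|^2\le\|z\|_{P_t}^2\le\|z\|^2 .
$$

### 2.2 Convergence Guarantees

Throughout, $f$ has an $L$-Lipschitz gradient with $L>0$ and is bounded below by $f_{\inf}$. The initial point $W_0$ is deterministic and has nonzero cells. We write $\Delta=f(W_0)-f_{\inf}$ and $g_t=\nabla f(W_t)$. The following results are proved in Appendix C.

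**Theorem 2.1 (Radius-free convergence of PA).** *There is an absolute constant $c_*>0$ with the following property. Let $0<h\le c_*/L$, and run PA with directions $-g_t$ and independent learning rates $\eta_t\sim\mathrm{Unif}[0,h]$, shared by all parameters. Almost surely no cell ever equals zero, and*

$$
\mathbb E\sum_{t=0}^{\infty}\|g_t\|_{P_t}^2\le\frac{30\Delta}{h}. \tag{4}
$$

*Consequently, for every $T\ge1$,*

$$
\mathbb E\min_{t<T}\|g_t\|^2\le\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{30\Delta}{h\,p_{\min}T}. \tag{5}
$$

*Moreover, $g_t\to0$ and $\min_{t<T}\|g_t\|^2=o(1/T)$ almost surely.*

Choosing $h$ requires knowledge of $L$ only. At $h=c_*/L$, a gradient of norm $\epsilon$ is found in $\mathcal O(L\Delta/(p_{\min}\epsilon^2))$ steps. For fixed multipliers, this matches the $\Omega(L\Delta/\epsilon^2)$ lower bound for all randomized first-order methods in high dimension (Carmon et al., 2020). Since Eq. (4) can be restarted at any iterate, it also gives a linear rate under gradient domination.

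**Corollary 2.2 (Linear convergence).** *Suppose in addition that $\|\nabla f\|^2\ge2\mu(f-f_{\inf})$ everywhere, with $\mu>0$. Then $\mathbb E f(W_t)-f_{\inf}\le\Gamma e^{-t/\Gamma}\Delta$, where $\Gamma=15/(h\mu p_{\min})$.*

**Stochastic gradients.** Suppose now that we observe $\tilde g_t=g_t+\zeta_t$. Conditionally on the past, $\zeta_t$ has mean zero and expected squared Euclidean norm at most $\sigma^2$. For $\beta\in(0,1]$, define

$$
m_{-1}=0,\qquad m_t=(1-\beta)m_{t-1}+\beta\tilde g_t .
$$

The rate $\eta_t\sim\mathrm{Unif}[0,h]$ is drawn independently of the past and of $\tilde g_t$.

**Theorem 2.3 (Radius-free stochastic rate).** *There is an absolute constant $C_*$ such that, for $0<h\le c_*\beta/L$, PA with directions $-m_t$ is almost surely well defined and satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac1{p_{\min}}\left(\frac{64\Delta}{hT}+C_*\beta\sigma^2\right). \tag{6}
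$$

*For $\Delta,\sigma>0$, the choices $\beta=\min\{1,\sqrt{L\Delta/(\sigma^2T)}\}$ and $h=c_*\beta/L$ make the right-hand side*

$$
\mathcal O\!\left(\frac1{p_{\min}}\Big(\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big)\right).
$$

The method uses one sample per step, and the noise may be unbounded. For fixed multipliers, the leading sample complexity $\mathcal O(L\Delta\sigma^2/\epsilon^4)$ matches the lower bound of Arjevani et al. (2023).

## 3 How Random Steps Pay for Excessive Turns

The results of Sec. 2 rest on an inequality for a single cell that does not mention the objective. We first identify the steps that make progress, then show that a cell soon returns to such steps, and finally bound the total cost of the others.

Fix a filtration $(\mathcal F_t)$ and a cell updated by Eq. (2) from a deterministic $w_0\ne0$. The direction $v_t$ is any $\mathcal F_t$-measurable vector. The rate $\eta_t$ is uniform on $[0,h]$, independent of $\mathcal F_t$, and $\mathcal F_{t+1}$-measurable. At most one value of $\eta_t$ solves $r_t+\eta_ta_t=0$, so the cell is almost surely never zero.

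### 3.1 When a Step Makes Progress

Define the progress, the effective size of the direction, and its variation by

$$
D_t=\langle v_t,w_{t+1}-w_t\rangle,\qquad A_t=\sqrt{a_t^2+p\|v_t\|^2},\qquad d_t=\|v_{t+1}-v_t\| .
$$

Call time $t$ *safe* if

$$
6hp\|v_t\|^2\le r_tA_t, \tag{7}
$$

and *unsafe* otherwise. This distinction is used only in the analysis.

**Lemma 3.1 (One-step estimates).** *Every step satisfies*

$$
\|w_{t+1}-w_t\|^2\le2h^2A_t^2,\qquad D_t\ge-h\big(A_t^2+A_tA_{t+1}+A_td_t\big).
$$

*At a safe time, $D_t\ge\eta_tA_t^2/4$.*

The proof is in Appendix A.1. The possible loss at an unsafe step does not grow as the radius shrinks. It therefore suffices to show that unsafe times carry a small share of $\sum_tA_t^2$.

### 3.2 How a Cell Leaves the Unsafe Region

**Lemma 3.2 (Uniform escape).** *There are absolute constants $n_0\in\mathbb N$ and $\kappa,\varepsilon,\pi_0\in(0,1)$ with the following property. For an integer $K\ge1$, let $I_t=\{t+n_0,\dots,t+n_0+K-1\}$. If $t$ is unsafe, then with conditional probability at least $\pi_0$ given $\mathcal F_t$, at least one of these events occurs:*

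- *$\mathsf E_t$: every $s\in I_t$ is safe and has $A_s\ge\kappa A_t$;*
- *$\mathsf V_t$: $\|v_s-v_t\|>\varepsilon A_t$ for some $t\le s\le\max I_t$.*

Appendix B gives the proof. Unless its direction changes appreciably, an unsafe cell has a fixed chance of starting an arbitrarily long safe run after a fixed delay. The constants do not depend on the radius, the multiplier, the dimension, or the run length $K$.

### 3.3 From Escape to Cumulative Progress

A long safe run accumulates much more weight than the few unsafe times immediately before it. Taking $K$ large gives the inequality we need.

**Proposition 3.3 (Progress up to variation).** *There is an absolute constant $C_0$ such that, if the $v_t$ are square integrable and $v_t=0$ for $t\ge T$, then*

$$
\mathbb E\sum_{t<T}D_t\ \ge\ \frac h{16}\,\mathbb E\sum_{t<T}A_t^2-C_0h\,\mathbb E\sum_{t<T}d_t^2 . \tag{8}
$$

See Appendix A.2 for the proof. Because the directions are arbitrary, Eq. (8) can be summed over cells even though they interact through the loss and share their learning rates. Smoothness bounds the summed variation by the total squared movement, so no factor for the number of cells appears.

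## 4 Why Randomization Is Needed

We now ask whether a carefully designed schedule, such as a warmup, could replace the random rates. The results of this section concern exact gradients and are proved in Appendix D.

**Theorem 4.1 (Every predetermined schedule can stall).** *Fix $L,\Delta>0$, $p\in(0,1]$, $T\ge1$, and positive rates $\eta_0,\dots,\eta_{T-1}$. There are an $L$-smooth objective on one planar cell and one additive coordinate, and an initial point with a nonzero cell and gap at most $\Delta$, for which PA satisfies*

$$
\|g_t\|^2\ge L\Delta/16\qquad\text{for all }t<T .
$$

In this construction the cell keeps its length and makes a whole number of revolutions at each step. The failure therefore occurs even under the restriction $\eta a/r>-1$.

**Proposition 4.2 (Sharpness).** *Fix $L,\Delta,r_{\min}>0$, $p\in(0,1]$ and $T\ge1$. Each of the following bounds holds on some $L$-smooth convex quadratic of one planar cell, with initial gap $\Delta$ and all radii up to time $T$ at least $r_{\min}$.*

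*(a) Given $h>0$, a single instance satisfies, for every sequence of rates in $[0,h]$,*

$$
\min_{t<T}\|g_t\|^2\ge\min\Big\{\frac{L\Delta}4,\ \frac{\Delta}{8hpT}\Big\}.
$$

*(b) Given any constant rate $\eta>0$, some instance satisfies*

$$
\min_{t<T}\|g_t\|^2\ge\min\Big\{\frac{L\Delta}4,\ \frac{\Delta\sqrt{L\Delta}}{36\,r_{\min}T}\Big\}.
$$

Since $\|g_0\|^2\le2L\Delta$, part (a) and Theorem 2.1 determine the worst case of randomized PA for every $h\le c_*/L$:

$$
\sup\ \mathbb E\min_{t<T}\|g_t\|^2=\Theta\Big(\min\Big\{L\Delta,\ \frac{\Delta}{h\,p_{\min}T}\Big\}\Big).
$$

Here the supremum is over all instances with the given $L$, $\Delta$ and $p_{\min}$. Part (b) shows that no sharper analysis of constant rates could remove $1/r_{\min}$ from Eq. (1).

## 5 Conclusion

One uniformly random learning rate per step gives the finite PA update the optimal smooth nonconvex rates, with no assumption on the cell norms along the trajectory. No predetermined schedule has this property.

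These results determine orders of convergence. The value of $c_*$ produced by our proof is extremely small and is not a tuning recommendation. Like the earlier theorem, our analysis concerns exact arithmetic without the numerical radius floor or weight decay. It covers gradient and momentum directions, and makes no claim for AdamW or Muon.

## A Progress of a Single Cell

### A.1 One-step estimates

*Proof of Lemma 3.1.* We omit the index $t$ where possible. Eq. (2) gives $w^+-w=r(u^+-u)+\eta au^+$. Since $\|u^+-u\|\le\phi$,

$$
\|w^+-w\|\le\eta(pb+|a|)\le\sqrt2\,hA .
$$

Taking the inner product of the same identity with $v$ gives

$$
D=r(a^+-a)+\eta aa^+ . \tag{A.1}
$$

As a function of $\phi$, the right-hand side of Eq. (3) has first and second derivatives bounded by $\|v\|$. Hence

$$
|a^+-a|\le\|v\|\phi,\qquad a^+-a\ge b\phi-\tfrac12\|v\|\phi^2 . \tag{A.2}
$$

In particular, $r|a^+-a|\le\eta pb\|v\|\le hA^2$. Since $u_{t+1}=\pm u_t^+$, we also have $|a_t^+|\le|a_{t+1}|+d_t\le A_{t+1}+d_t$. Substitution in Eq. (A.1) proves the general lower bound.

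At a safe time, $\|v\|\phi\le hp\|v\|^2/r\le A/6$. Using Eq. (A.2) and $pb\le A$,

$$
r(a^+-a)\ge\eta pb^2-\eta A^2/12,\qquad \eta aa^+\ge\eta a^2-\eta A^2/6 .
$$

Finally, $A^2\le2(a^2+pb^2)$, so $D\ge\eta A^2(\frac12-\frac14)$. ∎

### A.2 The total weight of unsafe times

This subsection uses Lemma 3.2, which is proved independently in Appendix B.

*Proof of Proposition 3.3.* Put

$$
S=\mathbb E\sum_tA_t^2,\qquad B=\mathbb E\sum_{t\text{ unsafe}}A_t^2,\qquad V=\mathbb E\sum_td_t^2 .
$$

All terms with $t\ge T$ vanish. Both $A_t$ and the safety of $t$ are $\mathcal F_t$-measurable, so Lemma 3.2 gives

$$
\pi_0B\le\mathbb E\sum_{t\text{ unsafe}}A_t^2\mathbf 1_{\mathsf E_t}+\mathbb E\sum_tA_t^2\mathbf 1_{\mathsf V_t}. \tag{A.3}
$$

On $\mathsf E_t$ we have $A_t^2\le(\kappa^2K)^{-1}\sum_{s\in I_t}A_s^2$. Fix $s$, and consider the unsafe times $t$ for which $\mathsf E_t$ holds and $s\in I_t$. If $t<t'$ are two such times, then $t'\le s\le\max I_t$. Also $t'\notin I_t$, because $t'$ is unsafe. Hence $t'<t+n_0$. There are therefore at most $n_0$ such times, and the first term on the right of Eq. (A.3) is at most $n_0S/(\kappa^2K)$.

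On $\mathsf V_t$, Cauchy–Schwarz gives

$$
\varepsilon^2A_t^2\le(n_0+K)\sum_{j=t}^{t+n_0+K-1}d_j^2 .
$$

The second term is thus at most $(n_0+K)^2V/\varepsilon^2$. Choosing $K=\lceil320n_0/(\pi_0\kappa^2)\rceil$ yields

$$
B\le\frac S{320}+\frac{(n_0+K)^2}{\pi_0\varepsilon^2}\,V . \tag{A.4}
$$

At a safe time, Lemma 3.1 gives $\mathbb E[D_t\mid\mathcal F_t]\ge hA_t^2/8$. At an unsafe time, we use its general bound together with

$$
A_tA_{t+1}\le8A_t^2+A_{t+1}^2/32,\qquad A_td_t\le(A_t^2+d_t^2)/2 .
$$

Summing over $t$,

$$
\frac1h\,\mathbb E\sum_tD_t\ge\frac{S-B}8-\frac{19}2B-\frac S{32}-\frac V2\ge\frac{3S}{32}-10B-\frac V2 .
$$

Eq. (A.4) now proves Eq. (8), with $C_0=\frac12+10(n_0+K)^2/(\pi_0\varepsilon^2)$. ∎

## B Uniform Escape from the Unsafe Region

Two random steps first make the radius comparable to the radial component of the direction. From such a state, a bounded sequence of prescribed steps leads to a region that the cell cannot leave. We prove these two facts and then combine them.

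### B.1 One random step rarely causes cancellation

**Lemma B.1 (Anti-concentration).** *Let $\eta\sim\mathrm{Unif}[0,1]$ and $0<\gamma\le1/2$.*

*(i) For $r>0$ and $a\in\mathbb R$, $\ \Pr\big(|r+\eta a|<\gamma\max\{r,|a|\}\big)\le4\gamma$.*

*(ii) For $a^2+b^2=1$ and $\omega\ge0$,*

$$
\Pr\big(|a\cos\eta\omega+b\sin\eta\omega|<\gamma\max\{|a|,\min(1,\omega)\}\big)\le15\gamma .
$$

*Proof.* (i) If $|a|\le r/2$, the event is empty. Otherwise the maximum is at most $2|a|$, and the event confines $\eta$ to an interval of length at most $4\gamma$.

(ii) Write the expression as $\sin(z_0+\eta\omega)$ with $\sin z_0=a$. If $\omega\le|a|/2$, its absolute value is at least $|a|/2$ and the event is empty. Otherwise the threshold is at most $y=2\gamma\min(1,\omega)$.

The inequality $|\sin z|<y$ forces $z$ to lie within $\pi y/2$ of $\pi\mathbb Z$. An interval of length $\omega$ meets at most $\omega/\pi+2$ of the intervals $[k\pi-\pi/2,k\pi+\pi/2)$. The probability is therefore at most

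$$
\frac{\pi y(\omega/\pi+2)}{\omega}\le2\gamma(1+2\pi)\le15\gamma .\qquad ∎
$$

### B.2 Steering a cell under a constant direction

For a fixed unit vector $v$ and a cell $ru$, write $x=\langle v,u\rangle$.

**Lemma B.2 (Steering).** *There is an absolute constant $\kappa_1\in(0,1]$ such that, for every $M\ge1$, the following holds with constants $n,c_1,C_1>0$ depending only on $M$. Let $0<\lambda\le1$ and $0<p\le\min\{1,36\lambda^2\}$, and suppose that*

$$
r,\ |x|\in[\lambda/6400,\ 87\lambda]. \tag{B.1}
$$

*Then at most $n$ PA steps with direction $v$ and rates in $[0,1]$ lead to a state with $r\ge M\lambda$ and $x\ge\kappa_1\lambda$. Every state on the way has $r\ge c_1\lambda$ and $|x|\le C_1\lambda$. The rates are measurable functions of the initial data.*

*Proof.* The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants. We first reach a state with

$$
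r\asymp\lambda,\qquad x\asymp\lambda,\qquad x>0 \tag{B.2}
$$

in $\mathcal O(1)$ steps. If $x>0$ initially, this already holds. Otherwise write $x=-\sin\vartheta$ with $\vartheta\in(0,\pi/2]$, so that $b=\cos\vartheta$, and define

$$
\tau_1=\frac r{\sin\vartheta},\qquad \tau_2=\frac{r\vartheta}{p\cos\vartheta}\in(0,\infty].
$$

By Eqs. (2) and (3), a step of size $\eta$ gives

$$
r+\eta x=r(1-\eta/\tau_1),\qquad \langle v,u^+\rangle=-\sin\vartheta',\qquad \vartheta'=\vartheta(1-\eta/\tau_2). \tag{B.3}
$$

Thus $\tau_1$ is the step that reaches the origin, and $\tau_2$ is the step that makes $u$ orthogonal to $v$.

*Approach.* While $\tau_2\ge4\tau_1$ and $\tau_1>1/2$, take $\eta=1/4$. The new values satisfy $r'\in[r/2,r]$ and $\vartheta'\in[\vartheta/2,\vartheta]$. Concavity of the sine gives $\sin\vartheta'\ge(1-\eta/(4\tau_1))\sin\vartheta$, and so

$$
\tau_1'\le\frac{\tau_1-\eta}{1-\eta/(4\tau_1)}\le\tau_1-\frac{3\eta}4=\tau_1-\frac3{16}.
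$$

Initially $\tau_1\lesssim1$ by Eq. (B.1). This stage therefore ends after $\mathcal O(1)$ steps, with $r\asymp\vartheta\asymp\lambda$ throughout. One of two cases then applies.

*Case 1: cross the origin.* Suppose $\tau_2\ge4\tau_1$ and $\tau_1\le1/2$. Take $\eta=2\tau_1$. Eq. (B.3) gives $r+\eta x=-r$ and $\vartheta'\in[\vartheta/2,\vartheta]$. The new cell has radius $r$ and direction $-u^+$, so its new value of $x$ is $\sin\vartheta'$. Eq. (B.2) holds.

*Case 2: turn before the origin.* Suppose $\tau_2<4\tau_1$, that is, $\vartheta\tan\vartheta<4p$. Then $p>\vartheta^2/4$, so $p\asymp\lambda^2$. Also $\vartheta\tan\vartheta<4$ implies $\cos\vartheta>1/4$. Take steps $\eta=\min\{1,\tau_1/2,\tau_2\}$ until $\vartheta=0$. Each step has $r'\in[r/2,r]$ and decreases $\vartheta$ by

$$
\min\Big\{\frac{p\cos\vartheta}r,\ \frac{p\cos\vartheta}{2\sin\vartheta},\ \vartheta\Big\}.
$$

The first two entries are $\gtrsim\lambda$ at the start of this case. They cannot decrease, because $r$ and $\vartheta$ do not increase. Since $\vartheta\lesssim\lambda$, we reach $x=0$ after $\mathcal O(1)$ steps, still with $r\asymp\lambda$. One more step with $\eta=\min\{1,r/p\}$ preserves $r$ and gives $x=\sin(\min\{1,p/r\})\asymp\lambda$. Eq. (B.2) again holds.

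*Growth.* Fix an absolute $\kappa_1\le1$ such that $x\ge\kappa_1\lambda$ in Eq. (B.2). Continue with steps $\eta=\min\{1,r/p\}$, which are $\gtrsim1$ because $p\le\sqrt p\le6\lambda$. If $\alpha$ is the angle between $u$ and $v$, the turn is $(\eta p/r)\sin\alpha\le\alpha$. Hence $x$ does not decrease, and each step increases $r$ by $\eta x\gtrsim\lambda$. After $\mathcal O(M)$ steps, $r\ge M\lambda$. Each of these steps increases $x$ by at most $p/r\lesssim\lambda$, which gives the bound $C_1\lambda$. All the rules above are explicit and measurable. ∎

### B.3 Proof of Lemma 3.2

**Normalization.** Condition on $\mathcal F_t$ and relabel the unsafe time as $0$. By Eq. (7), $v_0\ne0$. Divide cells by $h\|v_0\|$, directions by $\|v_0\|$, and rates by $h$. This preserves Eqs. (2) and (7), so we may assume $h=\|v_0\|=1$.

Put $\lambda=\min\{1,p/r_0\}$. Unsafety means $r_0A_0<6p$. Together with $\sqrt p\le A_0\le\sqrt2$, this gives

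$$
\sqrt p\le A_0\le6\lambda,\qquad r_0<6\sqrt p\le36\lambda . \tag{B.4}
$$

Let $\delta\in(0,1/3]$ be an absolute constant chosen below, and set $\varepsilon=\delta/6$. From the first time $s$ at which $\|v_s-v_0\|>\delta\lambda$, replace all directions by $v_0$. The modified directions are adapted. If this replacement occurs by time $\max I_0$, the original process satisfies $\mathsf V_0$, because $\delta\lambda\ge\varepsilon A_0$. Otherwise the two processes agree up to that time.

It therefore suffices to assume

$$
\|v_s-v_0\|\le\delta\lambda\qquad\text{for all }s, \tag{B.5}
$$

and to show that, with probability at least $\pi_0$, every $s\ge n_0$ is safe and has $A_s\ge\kappa A_0$. Write $x_s=\langle v_0,u_s\rangle$. Then $|a_s-x_s|\le\delta\lambda$ and $0<\|v_s\|\le2$.

**The first two steps.** Set $\gamma=1/40$. By Lemma B.1, each step satisfies both

$$
r_{s+1}\ge\gamma\max\{r_s,|a_s|\},\qquad
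|\langle v_s,u_{s+1}\rangle|\ge\gamma\max\big\{|a_s|,\ \|v_s\|\min(1,pb_s/r_s)\big\} \tag{B.6}
$$

with conditional probability at least $1-19\gamma>1/2$. Suppose this occurs for $s=0$ and $s=1$, an event of probability at least $1/4$.

We have $\min(1,pb_0/r_0)\ge b_0\lambda$ and $\max\{|a_0|,b_0\}\ge1/2$. Hence $|x_1|\ge\gamma\lambda/2$. Provided $\delta\le\gamma^2/12$, it follows that $|a_1|\ge\gamma\lambda/3$, and then

$$
r_2\ge\gamma^2\lambda/3,\qquad |x_2|\ge\gamma^2\lambda/4=\lambda/6400 .
$$

For the upper bounds, note that a step changes $|x_s|$ by at most $\min\{1,\phi_s\}$. This is at most $\lambda$ for $s=0$. It is at most $80\lambda$ for $s=1$, since $r_1\ge\gamma r_0$. Thus $|x_1|\le7\lambda$, $|x_2|\le87\lambda$, and $r_2\le r_0+|a_0|+|a_1|\le50\lambda$. The state at time $2$ satisfies Eq. (B.1).

**Following the prescribed path.** Apply Lemma B.2 at time $2$, with $v=v_0$ and $M=1+4000/\kappa_1$. The constants $n,c_1,C_1$ are now absolute, and the prescribed rates are $\mathcal F_2$-measurable. With conditional probability at least $\delta^n$, each actual rate is within $\delta$ of its prescribed value. Suppose this happens.

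To compare the two paths across the origin, represent a cell as $\rho u$ with a signed radius $\rho\ne0$ and a unit vector $u$. Update this pair by

$$
(\rho,u)\mapsto\big(\rho+\eta\langle v,u\rangle,\ e^\Omega u\big),\qquad \Omega=\frac{\eta p}\rho(vu^\top-uv^\top).
$$

This map commutes with $(\rho,u)\mapsto(-\rho,-u)$, so it represents Eq. (2).

Use bars for the prescribed path, and let $E=|\rho-\bar\rho|+\|u-\bar u\|$. Initially $E=0$. If $E\le c_1\lambda/2$, then $|\rho|\ge c_1\lambda/2$, and Eq. (B.5) gives

$$
|\rho'-\bar\rho'|\le E+(1+C_1)\delta\lambda,\qquad
\|\Omega-\bar\Omega\|\le\frac{4p(2\delta+E)}{c_1\lambda}+\frac{4pE}{(c_1\lambda)^2}.
$$

For skew-symmetric matrices of any size, $\|e^\Omega-e^{\bar\Omega}\|\le\|\Omega-\bar\Omega\|$. Since $p\le36\lambda^2$ and $\lambda\le1$, the error after the step satisfies

$$
E'\le C_2(E+\delta\lambda)
$$

for an absolute constant $C_2\ge1$ that does not depend on $\delta$. Now fix

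$$
\delta=\min\Big\{\frac{\gamma^2}{12},\ \frac{\kappa_1}4,\ \frac{\min\{c_1,\kappa_1\}}{2nC_2^n}\Big\}.
$$

By induction, after $j\le n$ steps we have $E\le jC_2^j\delta\lambda\le\min\{c_1,\kappa_1\}\lambda/2$. In particular, $\rho$ and $\bar\rho$ have the same sign. At some time $s\le n+2$, the actual cell therefore satisfies

$$
r_s\ge4000\lambda/\kappa_1,\qquad x_s\ge\kappa_1\lambda/2 . \tag{B.7}
$$

**Remaining safe.** We claim that Eq. (B.7) persists for all later rates in $[0,1]$. If it holds at time $s$, then $a_s\ge\kappa_1\lambda/4>0$, so the radius does not decrease.

Let $\hat v=v_s/\|v_s\|$, and let $\alpha<\pi/2$ be its angle with $u_s$. Since $r_s\ge12\lambda\ge2p$, the turn is $\eta_sp\|v_s\|\sin\alpha/r_s\le\alpha$. Hence $u_{s+1}$ is a convex combination of $u_s$ and $\hat v$, divided by its norm, which is at most one. Also

$$
\langle v_0,\hat v\rangle\ge\frac{1-\delta}{1+\delta}\ge\frac12\ge\frac{\kappa_1\lambda}2 .
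$$

Thus $x_{s+1}\ge\kappa_1\lambda/2$, which proves the claim.

Whenever Eq. (B.7) holds, Eq. (B.4) gives

$$
A_s\ge\kappa_1\lambda/4\ge\kappa_1A_0/24,\qquad r_sA_s\ge1000\lambda^2\ge6p\|v_s\|^2 .
$$

The lemma follows with $n_0=n+2$, $\kappa=\kappa_1/24$, $\varepsilon=\delta/6$ and $\pi_0=\delta^n/4$. ∎

## C Optimization Guarantees and Proofs

We prove one bound for the momentum method and then specialize it. Exact gradients correspond to $\beta=1$ and $\sigma=0$. We use the standard inequality $\|\nabla f\|^2\le2L(f-f_{\inf})$.

### C.1 A common bound

Let $\mathcal F_t$ contain the history through the observation of $\tilde g_t$, before $\eta_t$ is drawn. Each cell then fits the setting of Sec. 3 and is almost surely never zero. By induction, Lemma 3.1 and smoothness show that $W_t$, $g_t$ and $m_t$ are square integrable.

Fix $T$. Put $e_t=m_t-g_t$, $q=hL/\beta$ and $\Delta_T=\mathbb Ef(W_T)-f_{\inf}$. With $c$ ranging over cells, define

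$$
S=\sum_{t<T}\mathbb E\Big[\sum_cA_{c,t}^2+\|m_{t,\mathrm{rest}}\|^2\Big],\qquad U=\sum_{t<T}\mathbb E\|W_{t+1}-W_t\|^2,
$$

$$
\mathcal E=\sum_{t<T}\mathbb E\|e_t\|^2,\qquad V=\sum_{t<T-1}\mathbb E\|m_{t+1}-m_t\|^2+\mathbb E\|m_{T-1}\|^2 .
$$

The definition of $A_{c,t}$ and Lemma 3.1 give

$$
\sum_{t<T}\mathbb E\|m_t\|_{P_t}^2\le S,\qquad U\le2h^2S . \tag{C.1}
$$

**Descent.** Apply Proposition 3.3 to each cell, using its part of $-m_t$ for $t<T$ and the zero direction afterward. The remaining block has expected progress $\frac h2\mathbb E\|m_{t,\mathrm{rest}}\|^2$. Hence

$$
\sum_{t<T}\mathbb E\langle m_t,W_{t+1}-W_t\rangle\le-\frac{hS}{16}+C_0hV .
$$

Summing the smoothness inequality with $g_t=m_t-e_t$ gives

$$
\Delta_T\le\Delta-\frac{hS}{16}+C_0hV+\sqrt{\mathcal EU}+\frac{LU}2 .
$$

By Eq. (C.1), $\sqrt{\mathcal EU}\le h(S/64+32\mathcal E)$ and $LU/2\le qhS$. Therefore

$$
\Delta_T\le\Delta-\Big(\frac3{64}-q\Big)hS+C_0hV+32h\mathcal E . \tag{C.2}
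$$

**Tracking error.** We have $\mathbb E\|e_0\|^2\le2L\Delta+\beta^2\sigma^2$ and

$$
e_{t+1}=(1-\beta)(e_t+g_t-g_{t+1})+\beta\zeta_{t+1}.
$$

Conditional unbiasedness and convexity of the squared norm give

$$
\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+\frac{L^2}\beta\mathbb E\|W_{t+1}-W_t\|^2+\beta^2\sigma^2 .
$$

Summing and using $L^2U\le2q^2\beta^2S$,

$$
\mathcal E\le\frac{2q\Delta}h+2q^2S+\beta\sigma^2T . \tag{C.3}
$$

**Variation.** Write

$$
m_{t+1}-m_t=\beta(\zeta_{t+1}+g_{t+1}-g_t-e_t),\qquad m_{T-1}=g_T-(g_T-g_{T-1})+e_{T-1}.
$$

These identities give

$$
\begin{aligned}
V&\le\beta^2(\sigma^2T+2L^2U+2\mathcal E)+3(2L\Delta_T+L^2U+\mathcal E)\\
&\le\beta\sigma^2T+10q^2S+5\mathcal E+6L\Delta_T .
\end{aligned} \tag{C.4}
$$

**Combining the estimates.** Let $C_3=5C_0+32$. Substituting Eq. (C.4) and then Eq. (C.3) into Eq. (C.2) gives

$$
(1-6C_0q)\Delta_T+\Big(\frac3{64}-q-(10C_0+2C_3)q^2\Big)hS\le(1+2C_3q)\Delta+(C_0+C_3)h\beta\sigma^2T .
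$$

Choose an absolute $c_*\le1/10$ so that, for $q\le c_*$, the coefficient of $\Delta_T$ is nonnegative, that of $hS$ is at least $1/24$, and that of $\Delta$ is at most $5/4$. This is possible because $3/64>1/24$. We obtain

$$
S\le\frac{30\Delta}h+24(C_0+C_3)\beta\sigma^2T . \tag{C.5}
$$

### C.2 Exact and stochastic gradients

*Proof of Theorem 2.1.* Take $\beta=1$ and $\sigma=0$, so that $m_t=g_t$. Eqs. (C.1) and (C.5) give Eq. (4) by monotone convergence as $T\to\infty$. Eq. (5) follows from $P_t\succeq p_{\min}I$. In particular, $\sum_t\|g_t\|^2<\infty$ almost surely. Hence $g_t\to0$, and

$$
T\min_{t<T}\|g_t\|^2\le2\sum_{t\ge\lfloor T/2\rfloor}\|g_t\|^2\to0 .\qquad ∎
$$

*Proof of Corollary 2.2.* Let $\Delta_t=\mathbb Ef(W_t)-f_{\inf}$ and $R_t=\sum_{s\ge t}\Delta_s$. Apply Eq. (4) conditionally, starting from $W_t$. Gradient domination gives $R_t\le\Gamma\Delta_t$. Therefore $R_{t+1}=R_t-\Delta_t\le e^{-1/\Gamma}R_t$, and $\Delta_t\le R_t\le\Gamma e^{-t/\Gamma}\Delta$. ∎

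*Proof of Theorem 2.3.* We have $\|g_t\|_{P_t}^2\le2\|m_t\|_{P_t}^2+2\|e_t\|^2$. By Eqs. (C.1) and (C.3),

$$
p_{\min}\sum_{t<T}\mathbb E\|g_t\|^2\le(2+4q^2)S+\frac{4q\Delta}h+2\beta\sigma^2T .
$$

Eq. (C.5) and $q\le1/10$ give Eq. (6). For the stated choice of $\beta$,

$$
\frac{L\Delta}{\beta T}\le\frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}T},\qquad \beta\sigma^2\le\sigma\sqrt{\frac{L\Delta}T},
$$

which proves the last claim. ∎

## D Lower-Bound Constructions

### D.1 Predetermined schedules

*Proof of Theorem 4.1.* Under the substitution $f(W)=\Delta F(\sqrt{L/\Delta}\,W)$, PA on $f$ with rates $\eta_t$ becomes PA on $F$ with rates $L\eta_t$. Also $\|\nabla f\|^2=L\Delta\|\nabla F\|^2$. We may thus assume $L=\Delta=1$.

The additive coordinate $z$ will record the iteration number. Put $\nu=\min\{1/4,1/\sum_{t<T}\eta_t\}$ and define

$$
z_0=0,\qquad z_{t+1}=z_t-\eta_t\nu\cos z_t .
$$

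These points lie in $[-1,0]$ and are strictly decreasing. Fix smooth compactly supported functions $\chi_0,\dots,\chi_{T-1}$ with $\chi_t(z_s)=\mathbf 1_{s=t}$.

For $r>0$, choose $\psi_t\in[0,2\pi r/(p\eta_t))$ such that

$$
\eta_tp\,(1/4+\psi_t)/r\in2\pi\mathbb Z . \tag{D.1}
$$

Set $\psi=\sum_t\psi_t\chi_t$. For a cell $w=(x,y)$, define

$$
f(w,z)=\big(1/4+\psi(z)\big)\sin y+\nu\sin z .
$$

The functions $\chi_t$ do not depend on $r$. Hence $\psi$, $\psi'$ and $\psi''$ tend to zero uniformly as $r\to0$. For $\psi=0$, the Hessian has norm at most $1/4$ and $f\ge-1/2$. For small enough $r$, the objective is therefore $1$-smooth and at least $-1$.

Start at $w_0=(r,0)$ and $z_0=0$, where $f=0$. At $((r,0),z_t)$, the cell gradient is $(0,1/4+\psi_t)$. It has no radial component, and by Eq. (D.1) the turn is a multiple of $2\pi$. The cell is unchanged. Since $\partial_zf=\nu\cos z_t$ there, the last coordinate moves to $z_{t+1}$. By induction, $\|g_t\|\ge1/4$ for all $t<T$. ∎

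### D.2 Dependence on the multiplier and the radius

*Proof of Proposition 4.2.* (a) Let $\mu=\min\{L,1/(2hpT)\}$ and $f(x,y)=\mu y^2/2$. Start at $(R,y_0)$ with $y_0=\sqrt{2\Delta/\mu}$.

For $(x-R,y)$ in a fixed bounded set and $\eta\in[0,h]$, both $a$ and $\phi$ are $\mathcal O(1/R)$. Expanding Eq. (2) gives, uniformly,

$$
(x,y)\mapsto\big(x,\ (1-\eta p\mu)y\big)+\mathcal O(1/R).
$$

As $R\to\infty$, the iterates $(x_t-R,y_t)$ for $t\le T$ therefore converge to $\big(0,\ y_0\prod_{s<t}(1-\eta_sp\mu)\big)$, uniformly over all rate sequences in $[0,h]$. Each product is at least $1-Thp\mu\ge1/2$. The limiting squared gradient norms are thus at least $\mu^2y_0^2/4=\mu\Delta/2$. For large $R$, all radii exceed $r_{\min}$ and $\|g_t\|^2\ge\mu\Delta/4$, as claimed.

(b) Put $R=\eta p\sqrt{2L\Delta}/(2\pi)$. If $R\ge r_{\min}$, take

$$
f(w)=\frac L2\big\|w-\big(R,\sqrt{2\Delta/L}\big)\big\|^2,\qquad w_0=(R,0).
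$$

The gradient at $w_0$ is tangential and has squared norm $2L\Delta$. The turn is exactly $2\pi$, so $w_0$ is a fixed point.

If $R<r_{\min}$, apply part (a) with $h=\eta$ and note that

$$
\frac{\Delta}{8\eta pT}>\frac{\Delta\sqrt{2L\Delta}}{16\pi r_{\min}T}\ge\frac{\Delta\sqrt{L\Delta}}{36\,r_{\min}T}.\qquad ∎
$$
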